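# A Communication Dichotomy for Optimal Control of Nonlinear Strategic Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a coordinator can optimally control a nonlinear system using finitely many numbers from each strategic agent. We consider a finite horizon, known real-analytic dynamics that couple the agents, convex input constraints, and private strictly convex stage costs that may vary with time. We show that reporting the weights of a surrogate cost works whenever any finite-dimensional scheme does. If the surrogate control problem is convex for all admissible weights, then a mechanism with message size linear in the horizon has pure Nash equilibria, and all of them are efficient. Otherwise, no finite-dimensional mechanism satisfying a standard continuity condition has this property. For costs with a large enough bound on two derivatives, the number of bits needed for accuracy $\varepsilon$ jumps from $O(\log(1/\varepsilon))$ to $\Omega(\varepsilon^{-1/2})$ between the two cases.

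When all strictly convex costs are allowed, the first case occurs only if the states are affine in the inputs. Moreover, adding a small multiple of any analytic nonlinearity to almost any linear plant then raises the requirement to $\Theta(\varepsilon^{-d/2})$ bits, provided the horizon is long enough and no agent has more inputs than states. Here $d$ is the second-largest subsystem dimension, and the rate is that of transmitting whole cost functions. We illustrate this with a bilinear model of heating, ventilation, and air-conditioning (HVAC).

## I. Introduction

Buildings [1], [2], power grids [3], and data networks [4] are often run by one operator on behalf of users whose costs the operator does not know. The operator must ask for this information, and the users answer in their own interest. Vickrey–Clarke–Groves payments can align their incentives [3], [5], but in their direct form they require each user to report an entire cost function.

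Surrogate mechanisms avoid such reports: the operator announces a parametrized family of costs, and each agent reports only parameters. This idea was developed for convex resource allocation [6]–[8]. Hespanhol and Aswani [1] brought it to optimal control, with a mechanism for linear systems whose messages grow linearly in the horizon. Their analysis uses linearity to pass from first-order conditions to global optimality. Many plants are not linear, however, including common models of their HVAC application [2]. One may hope that a richer surrogate family, or some other finite message, would handle such plants.

The size of message spaces has been studied extensively in convex environments [9]–[12]. The closest work to ours concerns nonconvex ones. Calsamiglia [13] showed that economies with increasing returns need infinite-dimensional messages. Nisan and Segal [14] showed that efficient protocols must reveal supporting prices, and derived lower bounds for rich classes of valuations. In those results the private data may themselves be nonconvex. In control, the private costs are convex and the only nonconvexity comes from one fixed, public plant. To our knowledge, it was not known which plants permit low communication.

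### A. Contributions

We answer this question for coupled real-analytic plants with convex input constraints and time-varying stage costs. Throughout, we require pure Nash equilibria to exist and all of them to be efficient.

Our first contribution is a dichotomy (Theorem 1). Either the surrogate problem is always convex and a mechanism based on surrogate weights is efficient, or no regular mechanism of any finite dimension is. Thus no plant can be rescued by a richer finite surrogate family. The same dichotomy holds for the number of bits, with no regularity assumption. The main step shows that nonconvexity at a single point can be spread to two agents and turned into a continuum of optimal trajectories, using only strictly convex stage costs.

A second contribution is the exact rate for generic plants, when all strictly convex costs are allowed (Theorem 2). Suppose no agent has more inputs than states and the horizon is long enough. Then a single nonlinear term, however small, makes it order-optimal for all agents but one to transmit their whole cost functions. Our bit lower bounds also hold for randomized multi-round protocols with obedient agents, so they cannot be avoided by replaying the game and learning.

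Lastly, we treat a bilinear HVAC model explicitly (Theorem 3). Under mild conditions on its parameters, two adjacent rooms and two time steps already require $\Theta(1/\varepsilon)$ bits.

### B. Outline

The model is given in Sect. II and the mechanisms in Sect. III. Sect. IV proves the dichotomy and the generic rate, and Sect. V applies these tools to HVAC control.

## II. System Model

Consider the plant

$$x_{k+1}=f(x_k,u_k),\qquad k=0,\dots,T-1,$$

where $f:\mathbb R^{n+m}\to\mathbb R^n$ is real analytic and $x_0$ is fixed. There are $I\ge2$ agents. Subsystem $i$ has state $x_k^{(i)}\in\mathbb R^{n_i}$ and input $u_k^{(i)}\in\mathbb R^{m_i}$, with $n_i,m_i\ge1$. We number the agents so that $n_i+m_i$ is nonincreasing, and set $d=n_2+m_2$. The input sequence $u=(u_0,\dots,u_{T-1})$ must lie in a compact convex set $\mathbb U\subset\mathbb R^{mT}$ with nonempty interior.

A *site* of agent $i$ is a pair $s=(i,k)$ with $0\le k\le T$. Its variable is $y_s=(x^{(i)}_k,u^{(i)}_k)$ if $k<T$, and $y_s=x_T^{(i)}$ if $k=T$. Each $y_s$ is an analytic function of $u$, and we fix a closed cube $\mathbb Y_s$ containing $y_s(\mathbb U)$.

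Join two sites by an edge if the variable of one depends on an input of the other. The plant is *coupled* if every connected component that contains an input contains sites of at least two agents. This excludes only parts of the plant that a single agent could optimize alone.

### A. Agent Model

Agent $i$ has the cost

$$V_i(u)=\sum_{s\text{ of agent }i}\big(q_s(y_s(u))+\varphi_s(y_s(u))\big).$$

Here $q_s$ is a public convex quadratic, possibly zero, and $\varphi_s$ is private. We assume $\varphi_s$ is $C^2$ and satisfies

$$\nabla^2\varphi_s\succ0,\qquad \nabla_x\varphi_s\in P_s\qquad\text{on }\mathbb Y_s,$$

where $P_s\subseteq\mathbb R^{n_i}$ is a public nonempty open set. So $q_s$ records known curvature, and $P_s$ records what is known about the marginal cost of the state.

Let $\mathcal C$ be the set of such profiles $V=(V_1,\dots,V_I)$. The conditions defining it are open in the $C^2$ norm of the $\varphi_s$. The *full class* is the case $q_s=0$ and $P_s=\mathbb R^{n_i}$. We write $\mathcal C_L$ for the profiles in which each $\varphi_s$ and its first two derivatives are bounded by $L$ on $\mathbb Y_s$.

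Unlike [1], we let stage costs vary with time and have arbitrary minimizers, and we let the agents know the plant.

### B. Principal Model

The coordinator, or *principal*, knows everything except the $\varphi_s$ and is the only party that applies inputs. It would like to solve

$$\min_{u\in\mathbb U}\ J(u)=\sum_{i=1}^I V_i(u).\tag{OCP-T}$$

We call a global minimizer *efficient*.

## III. Mechanism Specification

We first define mechanisms in general, since our lower bounds apply to all of them. We then specify the one used for the upper bound.

### A. Definition of a Mechanism

A mechanism consists of message sets $M_i$, an outcome function $z$, and real-valued fees $p_i$. For a message profile $\sigma$, the outcome $z(\sigma)$ is a point of $\mathbb U$ or a lottery over $\mathbb U$, in which case costs are expected values. Agent $i$ minimizes $V_i(z(\sigma))+p_i(\sigma)$. By *equilibrium* we always mean a pure Nash equilibrium.

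A mechanism is *$\varepsilon$-efficient* on a class if every profile in the class has an equilibrium, and every equilibrium satisfies $J(z(\sigma))\le\min J+\varepsilon$. It is *efficient* if this holds with $\varepsilon=0$. The requirement on every equilibrium is essential, because fines for disagreement can make any trajectory an equilibrium.

We measure communication in two ways.

- If each $M_i$ lies in a Euclidean space, the *dimension* is the sum of the dimensions of these spaces. Some condition must stop agents from packing many numbers into one, and we use a weak form of that in [9]. A mechanism is *regular* if, whenever a cube $[0,1]^N$ is mapped affinely into the admissible stage costs, an equilibrium can be selected continuously on some nonempty open subset of the cube.
- We let $\mathrm{bits}(\varepsilon)$ be the least value of $\sum_i\log_2|M_i|$ over mechanisms that are $\varepsilon$-efficient on $\mathcal C_L$.

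Asymptotic statements refer to $\varepsilon\to0$, with the plant, the horizon and the class fixed.

### B. Low-Communication Mechanism

For weights $\theta_s=(v_s,w_s)$ on the state and input of each site, define

$$S_i(u;\theta_i)=\sum_{s\text{ of agent }i}\big(q_s(y_s(u))+\theta_s^\top y_s(u)\big),$$

where $\theta_i$ collects the weights of agent $i$. The surrogate problem is

$$\min_{u\in\mathbb U}\ S(u;\theta)=\sum_{i=1}^I S_i(u;\theta_i).\tag{OCP-S}$$

Weights are *admissible* if $v_s\in P_s$ for all $s$. We say that *OCP-S is convex* if $S(\cdot\,;\theta)$ is convex on $\mathbb U$ for every admissible $\theta$.

Our mechanism combines the derivative-matching weights of [1] with the additive outcome rule of Walker [15]. Every agent sends an increment $e_i\in\mathbb R^{mT}$. Each agent $i\ge2$ also sends weights $\theta_i$, and agent 1 sends copies $\tilde\theta_2,\dots,\tilde\theta_I$. The principal applies the projection $u$ of $\sum_ie_i$ onto $\mathbb U$ and charges

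$$p_1=\sum_{i\ge2}S_i(u;\theta_i),\qquad p_i=-S_i(u;\tilde\theta_i)+\|\theta_i-\tilde\theta_i\|^2\quad(i\ge2).\tag{1}$$

Each agent sends at most $(n+2m)(T+1)$ numbers.

## IV. Equilibrium Characterization

### A. Convex Surrogate Problems

We say that functions $\pi_1,\dots,\pi_I$ on $\mathbb U$ *support* $u$ if $\sum_i\pi_i=0$ and $u$ minimizes every $V_i-\pi_i$. Summing over $i$ shows that a supported $u$ is efficient.

**Lemma 1.** *Every equilibrium of mechanism (1) is efficient. If OCP-S is convex, then the mechanism is efficient and regular on $\mathcal C$.*

*Proof.* For $i\ge2$, the report $\theta_i$ affects agent $i$ only through the penalty, so $\theta_i=\tilde\theta_i$ in equilibrium. Each agent can reach any $u\in\mathbb U$ by changing its increment. Hence the outcome is supported by $\pi_i=S_i(\cdot\,;\theta_i)$ for $i\ge2$ and $\pi_1=-\sum_{i\ge2}\pi_i$.

Now suppose OCP-S is convex. Let $u^*$ be efficient and set $\theta_s=\nabla\varphi_s(y_s(u^*))$, which is admissible. By convexity of the $\varphi_s$, the point $u^*$ minimizes each $V_i-S_i$. The functions $J$ and $S$ have the same gradient at $u^*$, so $u^*$ satisfies the first-order condition for OCP-S and therefore minimizes $S$. It then also minimizes $V_1-\pi_1=(V_1-S_1)+S$. So the messages $\tilde\theta_i=\theta_i$, $e_1=u^*$, and $e_i=0$ for $i\ge2$ form an equilibrium.

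By strict convexity, $u^*$ is the only minimizer of $J-S$, and so the only minimizer of $J$. Since $\mathbb U$ is compact, $u^*$ and $\theta$ vary continuously along any affine family of costs. ∎

Next we discretize. The construction uses a modulo game as in [16]; see [17] for general conversions of prices into Nash mechanisms.

**Lemma 2.** *For every plant, $\mathrm{bits}(\varepsilon)=O(\varepsilon^{-d/2})$. If OCP-S is convex, then $\mathrm{bits}(\varepsilon)=O(\log(1/\varepsilon))$.*

*Proof.* An efficient input is always supported by $\pi_i=V_i$ for $i\ge2$, with $\pi_1=-\sum_{i\ge2}\pi_i$. In the convex case it is also supported by the prices in Lemma 1. As $V$ ranges over $\mathcal C_L$, either choice gives a uniformly bounded and uniformly Lipschitz family $\Pi$ of price tuples.

Let $\delta=\varepsilon/(4I)$, and let $\Pi_\delta\subseteq\Pi$ be a smallest $\delta$-net in the supremum norm. Functions on a $d$-dimensional cube with $C^2$ norm at most $L$ have $\delta$-entropy $O(\delta^{-d/2})$ [18]. So $\log|\Pi_\delta|=O(\delta^{-d/2})$ for the first choice. For the second, rounding the weights gives $\log|\Pi_\delta|=O(\log(1/\delta))$.

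Choose a finite set $\mathbb U_\delta\subset\mathbb U$, of size polynomial in $1/\delta$, such that moving any input to its nearest point of $\mathbb U_\delta$ changes each $V_i-\pi_i$ by at most $\delta$. Index $\mathbb U_\delta$ by the integers modulo its size.

Each agent sends an index, and the outcome $u$ is the point indexed by their sum. Agents 1 and 2 also each name a pair $(\hat\pi,\hat u)\in\Pi_\delta\times\mathbb U_\delta$. If the pairs agree, every agent $i$ pays

$$-\hat\pi_i(u)-3\delta\,\mathbf 1[u=\hat u].$$

Otherwise the only fees are fines on agents 1 and 2, large enough that both prefer every outcome with agreement.

Take $\hat\pi$ within $\delta$ of supporting prices, and $\hat u$ nearest to the supported input. Then $\hat u$ minimizes each $V_i-\hat\pi_i$ up to $3\delta$, so agreeing on this pair with outcome $\hat u$ is an equilibrium.

Conversely, in any equilibrium the pairs agree, and each agent can reach any $u'\in\mathbb U_\delta$. Summing the equilibrium inequalities gives $J(u)\le J(u')+3I\delta$. Hence $J(u)\le\min J+4I\delta$. ∎

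### B. Nonconvex Surrogate Problems

For an input $u^0$ in the interior of $\mathbb U$, write $C_s=Dy_s(u^0)$. For admissible $\theta$ and symmetric matrices $Q=(Q_s)$, let

$$H(Q)=\nabla^2S(u^0;\theta)+\sum_sC_s^\top Q_sC_s .$$

This is the Hessian of $J$ at $u^0$ when each $\varphi_s$ has gradient $\theta_s$ and Hessian $Q_s$ there.

We say there is a *shared tie of order $r\ge1$* if, for some such $u^0$ and $\theta$ and some $Q_s\succ0$:

1. $H(Q)$ is positive semidefinite with a kernel of dimension $r$;
2. there are sites $s_1,s_2$ of different agents such that $C_{s_1}$ and $C_{s_2}$ are both injective on this kernel.

The nonconvexity of OCP-S may be confined to the inputs of one agent. The next lemma shows that coupling always spreads it to another.

**Lemma 3.** *If the plant is coupled and OCP-S is not convex, then there is a shared tie of order one.*

*Proof.* For some admissible $\theta$, the matrix $\nabla^2S$ has a negative eigenvalue on a nonempty open subset of $\mathbb U$. By analyticity we can pick $u^0$ in this set so that every block of the $C_s$ that is not identically zero in $u$ is nonzero at $u^0$.

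Each input is a coordinate of some $y_s$, so $\sum_sC_s^\top C_s\succeq \mathrm{Id}$. Take $Q_s=\tau\,\mathrm{Id}$ with the least $\tau$ for which $H(Q)\succeq0$. Then $\tau>0$ and $H(Q)$ is singular. Adding curvature to one input coordinate that does not vanish on the kernel lowers the dimension of the kernel by exactly one. Hence there are $Q_s\succ0$ for which $H=H(Q)\succeq0$ has a kernel spanned by one vector $\zeta$. Among all such $Q$, choose one that maximizes the size of

$$\Sigma=\{s: C_s\zeta\neq0\}.$$

Let $W$ be the span of the rows of the $C_s$ with $s\in\Sigma$, and $W'$ the span for $s\notin\Sigma$. We claim that $W\cap W'=\{0\}$.

Take $\omega\in W\cap W'$. Since $\omega\in W'$, we have $\omega^\top\zeta=0$. Since $\omega\in W$, we can write $\omega=\sum_{s\in\Sigma}C_s^\top g_s$. Choose symmetric $\Delta_s$ with $\Delta_sC_s\zeta=g_s$ for $s\in\Sigma$, and set $\Delta_s=0$ otherwise.

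The smallest eigenvalue of $H$ is simple. By the implicit function theorem, there is a smooth $\tau(t)$ with $\tau(0)=0$ such that this eigenvalue stays zero along

$$Q_s(t)=Q_s+t\Delta_s+\tau(t)\,\mathrm{Id},$$

with a smooth eigenvector $\zeta(t)$. The identity $\zeta^\top\omega=0$ gives $\tau'(0)=0$. Differentiating $H(Q(t))\zeta(t)=0$ then gives $H\zeta'(0)=-\omega$.

For small $t$ we have $C_s\zeta(t)\ne0$ for all $s\in\Sigma$. By maximality, $C_s\zeta(t)=0$ for all $s\notin\Sigma$, and so $\omega^\top\zeta'(0)=0$. Thus $\zeta'(0)^\top H\zeta'(0)=0$. Since $H\succeq0$, this gives $\omega=-H\zeta'(0)=0$ and proves the claim.

Now $W$ contains the coordinate vectors of the inputs in $\Sigma$, and $W'$ contains those of all other inputs. By the claim, $W$ and $W'$ equal these two coordinate subspaces. So no edge leaves $\Sigma$. As $\zeta\ne0$, the set $\Sigma$ contains a site with an input. Since the plant is coupled, $\Sigma$ contains sites of two agents. ∎

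A shared tie is only a second-order condition at one point. We now extend it to a manifold of global minimizers, whose coordinates each of two agents can read from one of its own sites.

**Lemma 4.** *Suppose there is a shared tie of order $r$. Then there are a profile in $\mathcal C$ with total cost $J^0$, smooth maps $a_1(y_{s_1})$ and $a_2(y_{s_2})$ into $\mathbb R^r$, a constant $\gamma>0$, an open ball $D\subset\mathbb R^r$, and a map $\Gamma:D\to\mathbb U$ such that*

$$J^0\ge\gamma\|a_1-a_2\|^2\quad\text{on }\mathbb U,\tag{2}$$

$$J^0=0\ \text{ and }\ a_1=a_2=\xi\quad\text{at }u=\Gamma(\xi),\text{ for all }\xi\in D.\tag{3}$$

*Proof.* Write $y^0_s=y_s(u^0)$, and start from

$$\varphi_s(y)=\theta_s^\top y+\kappa\sqrt{\kappa^2+(y-y_s^0)^\top Q_s(y-y^0_s)} .$$

The second term has a positive definite Hessian, equal to $Q_s$ at $y^0_s$, and its gradient is $O(\kappa)$ uniformly. So this profile is in $\mathcal C$ for small $\kappa>0$. The input weights $w_s$ are unrestricted and do not affect $H(Q)$. We choose them, and an additive constant, so that $J$ and $\nabla J$ vanish at $u^0$. Then $\nabla^2J(u^0)=H(Q)$.

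*Flattening.* Choose a matrix $E$ such that $EC_{s_1}$ maps $\ker H(Q)$ bijectively onto $\mathbb R^r$, and put $a_1(y)=E(y-y^0_{s_1})$. Complete $\xi=a_1(y_{s_1}(u))$ to smooth local coordinates $(\xi,\nu)$ centered at $u^0$.

The kernel is complementary to the $\nu$-directions, so $J$ is strongly convex in $\nu$ near the origin. Let $\nu(\xi)$ be its local minimizer, let $\Gamma(\xi)$ be the point $(\xi,\nu(\xi))$, and let $\psi=J\circ\Gamma$. Near $u^0$ we have

$$J\ge\psi(\xi)+c\|\nu-\nu(\xi)\|^2\tag{4}$$

for some $c>0$. The range of $D\Gamma(0)$ is $\ker H(Q)$. Hence $\psi$ and its first two derivatives vanish at zero.

Multiply $\psi$ by a smooth cutoff at scale $\rho$ that equals one for $\|\xi\|\le\rho$. The product $\tilde\psi$ has $C^2$ norm $O(\rho)$. For small $\rho$, we can therefore subtract $\tilde\psi\circ a_1$ from $\varphi_{s_1}$ and stay in $\mathcal C$. Near $u^0$, the new total cost vanishes on $\Gamma$ and is at least $c\|\nu-\nu(\xi)\|^2$ by (4).

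*The second coordinate map.* Since $C_{s_2}$ is injective on the kernel, $y_{s_2}\circ\Gamma$ is an immersion at zero. Let $a_2$ be a local left inverse, extended smoothly to the whole space. Near $u^0$, the maps $a_1$ and $a_2$ agree on $\Gamma$, so $\|a_1-a_2\|\le c'\|\nu-\nu(\xi)\|$. Thus (2) holds on some box $\|u-u^0\|_\infty\le2\rho'$ contained in $\mathbb U$.

*Global optimality.* For each scalar input $u_j$, add the convex $C^2$ function

$$\Lambda\max\big(0,\,|u_j-u_j^0|-\rho'\big)^3$$

to the cost of its site. This leaves $\nabla_x\varphi_s$ unchanged, so the profile stays in $\mathcal C$. For large $\Lambda$, the resulting total cost $J^0$ is at least one outside the box. As $a_1-a_2$ is bounded on $\mathbb U$, (2) holds everywhere after reducing $\gamma$. Finally, (3) holds once $D$ is so small that the added terms vanish on $\Gamma(D)$. ∎

We can now hide arbitrarily much information in two stage costs. The crossing argument below goes back to [9], [10], and its use on profiles with many tied outcomes follows [13], [14].

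**Lemma 5.** *Suppose there is a shared tie of order $r$. Then no regular mechanism of finite dimension is efficient on $\mathcal C$. Moreover, there is an $L_0$ such that $\mathrm{bits}(\varepsilon)=\Omega(\varepsilon^{-r/2})$ for all $L\ge L_0$. For the full class this holds for all $L>0$.*

*The same bound holds for the worst-case number of bits in any randomized multi-round protocol that outputs $u$ with $J(u)\le\min J+\varepsilon$ with probability at least $2/3$.*

*Proof.* Use the objects of Lemma 4. For small $h>0$, choose points $\xi_0,\dots,\xi_N\in D$ at mutual distances above $3h$, with $N=\Omega(h^{-r})$. Fix a smooth $\chi:\mathbb R^r\to[0,1]$, supported in the unit ball, with $\chi(0)=1$. Put $\chi_j(a)=\chi((a-\xi_j)/h)$.

For $\alpha,\beta\in[0,1]^N$, set $\alpha_0=\beta_0=0$ and add

$$\gamma h^2\Big(1-\sum_{j=0}^N(1-\alpha_j)\chi_j(a_1)\Big)\ \text{ to }\varphi_{s_1},\qquad -\gamma h^2\sum_{j=0}^N\beta_j\chi_j(a_2)\ \text{ to }\varphi_{s_2}.$$

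The $\chi_j$ have disjoint supports, so both terms have $C^2$ norm $O(\gamma)$, uniformly in $h\le1$. After reducing $\gamma$, all these profiles lie in one class $\mathcal C_{L_0}$. Call the total cost $J^{\alpha,\beta}$. By (3),

$$J^{\alpha,\beta}(\Gamma(\xi_j))=\gamma h^2(\alpha_j-\beta_j),\qquad j=0,\dots,N.\tag{5}$$

We claim that $J^{\alpha,\alpha}\ge0$ on $\mathbb U$. If $\|a_1-a_2\|\ge h$, then $J^0\ge\gamma h^2$ by (2), while the added terms sum to at least $-\gamma h^2$. If $\|a_1-a_2\|<h$, then at most one index $j$ contributes to the two sums together. In that case the added terms sum to at least $\gamma h^2(1-(1-\alpha_j)-\alpha_j)=0$.

Suppose one message profile, with outcome $z$, is an equilibrium at both $(\alpha,\alpha)$ and $(\beta,\beta)$. Whether an agent is best responding depends only on its own cost. So the same messages are an equilibrium at $(\alpha,\beta)$ and at $(\beta,\alpha)$. We have

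$$J^{\alpha,\beta}(z)+J^{\beta,\alpha}(z)=J^{\alpha,\alpha}(z)+J^{\beta,\beta}(z)\ge0,$$

whereas (5) gives

$$\min J^{\alpha,\beta}+\min J^{\beta,\alpha}\le-\gamma h^2\|\alpha-\beta\|_\infty.$$

If the mechanism is $\varepsilon$-efficient, it follows that

$$\gamma h^2\|\alpha-\beta\|_\infty\le2\varepsilon.\tag{6}$$

For $\varepsilon=0$, (6) makes every equilibrium selection at the profiles $(\alpha,\alpha)$ injective. If the mechanism is regular, invariance of domain shows that its dimension is at least $N$, and $N$ is arbitrarily large.

For $\varepsilon>0$, choose $h$ with $\gamma h^2=3\varepsilon$. By (6), the $2^N$ choices of $\alpha\in\{0,1\}^N$ need distinct message profiles. Hence $\mathrm{bits}(\varepsilon)\ge N=\Omega(\varepsilon^{-r/2})$. In the full class, scaling the costs, the fees and $\varepsilon$ by a common factor gives the bound for every $L$.

For protocols, take $\alpha,\beta\in\{0,1\}^N$. If the sets $\{j:\alpha_j=0\}$ and $\{j:\beta_j=1\}$ are disjoint, then $J^{\alpha,\beta}\ge J^{\alpha,\alpha}\ge0$. Otherwise $\min J^{\alpha,\beta}\le-3\varepsilon$. Given an $\varepsilon$-optimal output, the agents can separate these cases by exchanging their costs at that output, using $O(\log(1/\varepsilon))$ further bits. Deciding whether two subsets of an $N$-element set are disjoint, with error probability at most $1/3$, takes $\Omega(N)$ bits [19]. ∎

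We can now state our main theorem.

**Theorem 1 (Dichotomy).** *Suppose the plant is real analytic and coupled.*

*(a) If OCP-S is convex, then mechanism (1) is regular and efficient on $\mathcal C$, and $\mathrm{bits}(\varepsilon)=O(\log(1/\varepsilon))$ for every $L$.*

*(b) If OCP-S is not convex, then no regular mechanism of finite dimension is efficient on $\mathcal C$, and $\mathrm{bits}(\varepsilon)=\Omega(\varepsilon^{-1/2})$ for every sufficiently large $L$.*

*Proof.* Part (a) follows from Lemmas 1 and 2, and part (b) from Lemmas 3 and 5. ∎

The criterion is explicit for several natural classes.

- In the full class, both $v$ and $-v$ are admissible. So (a) holds exactly when every state is an affine function of $u$.
- If $q_s=0$ and each $P_s$ is the open positive orthant, costs increase with the state. Then (a) holds exactly when every state is convex in $u$, as in the convex-monotone systems of [20].
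- If each $q_s$ is positive definite and each $P_s$ is bounded, then (a) holds for all plants sufficiently close in $C^2$ to a given linear one.

### C. Perturbations of Linear Plants

A gap remains between $\varepsilon^{-1/2}$ and the upper bound $\varepsilon^{-d/2}$. To close it for generic plants, we need ties of higher order. A *site equation* is a homogeneous linear equation on a variation $\delta u\in\mathbb R^{mT}$ that involves only $\delta y_s=C_s\delta u$ for one site $s$.

**Lemma 6.** *Fix an interior input $u^0$ and admissible $\theta$. Suppose $mT-r$ site equations have a solution space $\mathcal W$ of dimension $r\ge1$. Suppose also that $\nabla^2S(u^0;\theta)$ is negative definite on $\mathcal W$, and that $C_{s_1}$ and $C_{s_2}$ are injective on $\mathcal W$ for sites of two different agents. Then there is a shared tie of order $r$.*

*Proof.* Let $\nu$ be the vector of left-hand sides of the equations. Choose $E$ so that $\xi=EC_{s_1}\delta u$ is a bijection from $\mathcal W$ to $\mathbb R^r$. Then $(\xi,\nu)$ are linear coordinates on $\mathbb R^{mT}$.

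Start with $Q_s=\tau\,\mathrm{Id}$, where $\tau>0$ is so small that the block $H_{\xi\xi}$ of $H(Q)$ is negative definite. By increasing the $Q_s$, we can add $\Lambda\|\nu\|^2$ to the quadratic form. For large $\Lambda$, the block $H_\Lambda=H_{\nu\nu}+\Lambda\,\mathrm{Id}$ is positive definite, and the Schur complement $H_{\xi\xi}-H_{\xi\nu}H_\Lambda^{-1}H_{\nu\xi}$ is negative definite. We cancel this Schur complement by increasing $Q_{s_1}$.

The result is positive semidefinite, with kernel $\{\nu=-H_\Lambda^{-1}H_{\nu\xi}\xi\}$. This kernel tends to $\mathcal W$ as $\Lambda\to\infty$, so $C_{s_1}$ and $C_{s_2}$ are injective on it for large $\Lambda$. ∎

Each row of a decentralized feedback law $\delta u^{(i)}_k=K^{(i)}_k\delta x_k^{(i)}$ is a site equation. Time-varying laws of this kind are a classical tool of decentralized control [21], and we use the following property of them. As in [1], the input matrix is $B=\mathrm{diag}(B_1,\dots,B_I)$.

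**Lemma 7.** *Let $\ell=n^2$. For almost every $(A,B)$, the set of products $(A+BK_{\ell-1})\cdots(A+BK_0)$ with block-diagonal gains has nonempty interior in $\mathbb R^{n\times n}$.*

*Proof.* It suffices that the derivative at zero gains be onto, that is, that the matrices $A^{\ell-1-k}BKA^k$ with $0\le k<\ell$ span $\mathbb R^{n\times n}$. This is a polynomial rank condition, so one example is enough.

Let the first column of each $B_i$ consist of ones, and let $b_i$ be the corresponding column of $B$. Let $A=F\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)F^{-1}$, where the $\lambda_j$ are distinct primes and $F$ is close to the identity with no zero entry. Put $Y=F^{-1}BKF$. In the eigenbasis, and after a fixed scaling of rows, our matrices have entries $(\lambda_l/\lambda_j)^kY_{jl}$.

The ratios $\lambda_l/\lambda_j$ with $j\ne l$ are distinct from each other and from one. By polynomial interpolation, the span therefore contains the diagonal part of $Y$ and each off-diagonal entry of $Y$ on its own.

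For a state coordinate $c$ of agent $i$, choose $K$ so that column $c$ of $BK$ is $b_i$ and the other columns vanish. Then $Y_{jl}=(F^{-1}b_i)_jF_{cl}$. Row $c$ of $Y$ has no zero entry, and the diagonal of $Y$ is close to the $c$-th unit vector. Varying $c$ gives all of $\mathbb R^{n\times n}$. ∎

**Theorem 2 (Generic Rate).** *Consider the full class, and suppose $m_i\le n_i$ for all $i$. There is a $T_0$, depending only on the dimensions, such that the following holds for almost every $(A,B)$ with $B$ block diagonal. For every real-analytic $g$ that is not affine, every $T\ge T_0$, and every $x_0$, $\mathbb U$ and $L>0$, the plant*

$$x_{k+1}=Ax_k+Bu_k+\eta\,g(x_k,u_k)$$

*has $\mathrm{bits}(\varepsilon)=\Theta(\varepsilon^{-d/2})$ for all $\eta$ outside a closed discrete set. In particular, this holds for all sufficiently small $\eta\ne0$.*

*Proof.* By Lemmas 2 and 5, it suffices to verify Lemma 6 with $r=d$. Note that $d\le2\min(n_1,n_2)\le n$.

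Let $G_i$ select the states of agent $i$, let $G$ select the first $m_2$ states of agent 2, and let $b$ be the first column of $B$. For almost every $(A,B)$, Lemma 7 applies and the following hold:

- $A$ is invertible, $B$ has full column rank, and $(A,b)$ is controllable;
- the matrix $\bar B$ formed by the first $m_2$ rows of $B_2$ is invertible;
- the rows of $G_2$ and $GA$ together have rank $d$.

We first work with $\eta=0$. Let $\bar g$ be a component of $g$ that is not affine. For $n\le k<T$, the affine map $u\mapsto(x_k,u_k)$ is onto. By analyticity, there is an interior $u^0$ with $N_k=\nabla^2\bar g(x_k,u_k)\neq0$ for all such $k$.

We build the site equations forward in time. Each scalar input is either left *free* or tied by one row of a decentralized feedback law, whose gain is zero unless stated otherwise. The current state variation is then $\delta x_k=X\xi$, where $\xi$ lists the free inputs so far.

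If $X$ has full column rank, Lemma 7 lets us turn it, in $n^2$ steps, into any matrix in some nonempty open set. We call this *mixing*. After mixing, we may assume that $X$ avoids the zeros of any finitely many nonzero polynomials.

*Step 1: a site of agent 1.* Let $e=\max(0,d-n_1)$, so that $e\le m_1$. Leave the first scalar input free for $d-e$ steps. By controllability $X$ has rank $d-e$, and we mix. At the next site $s_1$ of agent 1, leave its first $e$ inputs free, and let $B'$ be the corresponding columns of $B$.

Choose the mixed $X$ so that $G_1X$ has rank $d-e$ and $[AX\ \ B']$ has rank $d$. Both conditions are generic, since $d-e\le n_1$ and $d\le n$. Now $\xi\in\mathbb R^d$, and both $\delta y_{s_1}$ and the next state variation are injective in $\xi$.

*Step 2: the nonlinearity.* Repeat the following $d(d+1)/2$ times. Mix, and at the next time $k$ apply a block-diagonal gain $K$. This defines the symmetric $d\times d$ matrix

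$$R_k=\begin{bmatrix}X\\KX\end{bmatrix}^{\top}N_k\begin{bmatrix}X\\KX\end{bmatrix}.$$

We choose $(X,K)$ so that $(A+BK)X$ has rank $d$ and $R_k$ lies outside the span of the earlier matrices.

To see that this is possible, let $O\ne0$ be a symmetric matrix orthogonal to that span. It suffices to show that the polynomial $\mathrm{tr}(OR_k)$ in $(X,K)$ is not zero. Take $X=xc^\top$ with $c^\top Oc\ne0$. The polynomial then equals $c^\top Oc$ times the quadratic form $N_k$ at $(x,Kx)$. Such pairs are dense in $\mathbb R^{n+m}$ and $N_k\ne0$, so it does not vanish identically.

At the end of this step, the $R_k$ form a basis of the symmetric $d\times d$ matrices.

*Step 3: a site of agent 2.* Mix again. At the next site $s_2=(2,k)$, leave all $m_2$ inputs free, but impose the $m_2$ site equations $G\,\delta x_{k+1}=0$. These force

$$\delta y_{s_2}=\big(G_2X\xi,\ -\bar B^{-1}GAX\xi\big),$$

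which is injective in $\xi$ for generic $X$.

Let $T_0$ be the number of time steps used. We have imposed $mT-d$ site equations, and their solutions are parametrized by $\xi$.

*Step 4: nonzero $\eta$.* Keep $u^0$ and the same equations on the $\delta y_s$. Adjoin the $d$ equations that set the free inputs of Step 1 equal to $\xi$. This square system is analytic in $\eta$ and nonsingular at zero. Write its solution as $\delta u=Z(\eta)\xi$, and for the times $k$ of Step 2 put

$$R_k(\eta)=Z(\eta)^\top\,\nabla_u^2\big[\bar g(x_k(u),u_k)\big]_{u=u^0}\,Z(\eta).$$

Then $R_k(0)=R_k$. We need the system to be nonsingular, $C_{s_1}Z$ and $C_{s_2}Z$ to be injective, and the $R_k(\eta)$ to be a basis. After clearing denominators, each property follows from the nonvanishing of an analytic function of $\eta$ that is nonzero at zero. So all of them hold outside a closed discrete set.

For such an $\eta\ne0$, choose scalars $c_k$ with $\eta\sum_kc_kR_k(\eta)=-\mathrm{Id}$. Choose the weights so that $S$ is the component of $\sum_kc_k(x_{k+1}-Ax_k-Bu_k)$ corresponding to $\bar g$. Then $S=\eta\sum_kc_k\bar g(x_k,u_k)$, so $Z^\top\nabla^2S\,Z=-\mathrm{Id}$. Lemma 6 now applies. ∎

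We close this section with remarks on scope. The lower bounds persist under additional state constraints, provided the trajectory of $u^0$ satisfies them strictly, because the proof of Lemma 5 needs only $\Gamma(D)$ to be feasible. On the other hand, the proofs do use the freedom to choose a different cost at each stage, and they do not address mixed equilibria. The constants depend on the plant and the horizon. For a very weak nonlinearity, the bounds may therefore take effect only at high accuracy.

## V. HVAC Control Case Study

Consider a building with $I\ge2$ rooms, each occupied by one agent. The state $x^{(i)}_k$ is the room temperature, and the input $u_k^{(i)}$ is the flow of air supplied at a fixed temperature $\bar x$. The heat removed is proportional to the flow times the temperature difference [2], which gives

$$x^{(i)}_{k+1}=\sum_jA_{ij}x_k^{(j)}+c_i-\mu_iu^{(i)}_k\big(x_k^{(i)}-\bar x\big).\tag{7}$$

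Here $\mu_i>0$, the $A_{ij}$ describe heat exchange, and $c_i$ is the outside load. Replacing the last term by a constant multiple of $u^{(i)}_k$ gives a linear model like that of [1]. For that model, $O(\log(1/\varepsilon))$ bits suffice by Lemma 2.

Suppose rooms 1 and 2 share a wall, so that $A_{12},A_{21}>0$. Suppose also that, along some interior input $u^0$, no room is ever at the supply temperature, and the numbers $\rho_i=A_{ii}-\mu_iu_1^{(i)}$ satisfy

$$\rho_1>0,\qquad\rho_1\rho_2>A_{12}A_{21}.\tag{8}$$

Condition (8) holds for short sampling periods, since $\rho_i$ is then near one and the exchange coefficients are near zero.

**Theorem 3 (Bilinear HVAC).** *Under these assumptions, let $T\ge2$ and consider the full class. No regular mechanism of finite dimension is efficient for (7), and $\mathrm{bits}(\varepsilon)=\Theta(1/\varepsilon)$ for every $L>0$.*

*Proof.* Here $d=2$, so it suffices to verify Lemma 6 with $r=2$. Since no room is at the supply temperature, (7) can be solved for the inputs. The temperatures $x_1,\dots,x_T$ are thus local coordinates near $u^0$.

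Impose the site equations $\delta x_k^{(j)}=0$ on all of these coordinates except $\xi_1=x_1^{(1)}-\bar x$ and $\xi_2=x_1^{(2)}-\bar x$. With the other temperatures fixed, there are constants $\kappa_1,\kappa_2$ such that

$$\mu_1u_1^{(1)}=A_{11}+\frac{A_{12}\xi_2+\kappa_1}{\xi_1},\qquad \mu_2u_1^{(2)}=A_{22}+\frac{A_{21}\xi_1+\kappa_2}{\xi_2}.$$

As $A_{12},A_{21}\ne0$, the variation of each of the sites $(1,1)$ and $(2,1)$ determines $(\delta\xi_1,\delta\xi_2)$. Differentiating twice in $\xi$ gives

$$\mu_1\xi_1^2\,\nabla^2u^{(1)}_1=-\begin{bmatrix}2\rho_1&A_{12}\\A_{12}&0\end{bmatrix},\qquad \mu_2\xi_2^2\,\nabla^2u_1^{(2)}=-\begin{bmatrix}0&A_{21}\\A_{21}&2\rho_2\end{bmatrix}.$$

Give these two inputs the weights $A_{21}\mu_1\xi_1^2$ and $A_{12}\mu_2\xi_2^2$, evaluated at $u^0$, and give all other inputs weight zero. Choose the state weights so that $u^0$ is a critical point of $S$, which is possible because the temperatures are coordinates.

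At a critical point, the Hessian is the same quadratic form in every coordinate system. On the $\xi$-plane it equals

$$-2\begin{bmatrix}A_{21}\rho_1&A_{12}A_{21}\\A_{12}A_{21}&A_{12}\rho_2\end{bmatrix},$$

which is negative definite by (8). ∎

Both input weights in this proof are positive. The negative curvature therefore comes from occupants who find airflow costly, together with heat exchange through one wall.

## VI. Conclusion

We characterized the coupled analytic plants that can be controlled efficiently by a regular finite-dimensional mechanism when agents have private, time-varying, strictly convex stage costs. They are exactly the plants whose surrogate problem is convex. For the full class of costs, the perturbed plants of Theorem 2 and the HVAC model of Theorem 3 require the same order of communication as reporting the cost functions of all agents but one. Three questions remain open: the exact exponent for nongeneric plants, the dependence on the horizon, and the criterion for time-invariant costs.
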